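\documentclass[10pt,twocolumn]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\P}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\CondP}[2]{\mathbb{P}\left[#1\middle\vert#2\right]}
\newcommand{\Em}{\mathbb{E}_\mu}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\Belief}{\textsc{Belief}}

\begin{document}
\title{Bayesian Social Learning Is Hard on a Path}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Bayesian agents who each receive one private signal about a binary state of the world, and then repeatedly vote for the likelier state while watching their neighbors' votes. On general networks their calculations are known to be PSPACE-hard. On a tree of maximum degree $d$, the dynamic cavity algorithm of Kanoria and Tamuz (2011) computes a vote at time $t$ with effort $2^{O(td)}$. We ask how much of the difficulty is really due to cycles.

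We show that computing a vote is PSPACE-complete already when the network is a path. It is just as hard to tell a posterior below $\delta$ from one above $1-\delta$, even after observations that occur with probability $\Omega(\delta^3)$.

We also show that, under the Exponential Time Hypothesis, the exponent $td$ is optimal up to a constant factor, for every $d\ge2$. Signals are binary throughout, and their quality varies from agent to agent.
\end{abstract}

\section{Introduction}

Picture a street whose residents are trying to work out which of two candidates would make the better mayor. Each has some evidence of her own. Every morning she puts up a sign for the candidate she currently favors, and every evening she looks at the signs of the two houses next door. Everyone knows how well informed everyone else is, and everyone reasons perfectly. News can reach a resident by only one route, so she need not worry that her two neighbors are repeating the same distant source. How hard can it be for her to choose tomorrow's sign?

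This is the model of Gale and Kariv~\cite{GK} on the simplest connected network. The agents' calculations are known to be efficient in a few settings. Mossel and Tamuz~\cite{MT} treat the complete graph, and Mossel, Olsman and Tamuz~\cite{MOT} treat Gaussian agents who announce their estimates. For trees, Kanoria and Tamuz~\cite{KT} use the dynamic cavity method of Kanoria and Montanari~\cite{KM} to compute a vote at time $t$ with effort $2^{O(td)}$, where $d$ is the maximum degree. Brute force can be doubly exponential in $t$.

In the other direction, H\k{a}z{\l}a, Jadbabaie, Mossel and Rahimian proved that on general networks it is NP-hard~\cite{HJMR1}, and in fact PSPACE-hard~\cite{HJMR2}, even to approximate a posterior. Their reductions build the incidence graph of a formula or set system into the network, which therefore has many cycles and unbounded degrees. They note in~\cite{HJMR1} that their hard observations are exponentially unlikely, and ask whether this can be avoided.

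These results suggest that cycles are the source of the difficulty, as they are for ordinary graphical models, where inference on a tree takes polynomial time~\cite{Pearl}. One might then hope that the exponential left in the cavity algorithm comes only from its listing all trajectories of all neighbors, and that a better algorithm would remove it. To our knowledge no lower bound for trees has been published.

We show that the exponential cannot be removed. Our first result (Theorem~\ref{thm:path}) is that the residents of our street face a PSPACE-complete problem. In this sense a path is as hard as any network. The hardness extends to rough approximation of the posterior, after observations of constant probability. Our second result (Theorem~\ref{thm:eth}) is that the Exponential Time Hypothesis rules out effort $2^{o(td)}$ on trees. Thus the cavity algorithm has the right dependence on both of its parameters. Both results use signals of widely differing strengths; we do not settle the case of identically distributed signals.

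A path has no room for the wiring of a formula, so we store the formula in the signal strengths, as an instance of subset sum. The main task is to evaluate quantifiers. If signals get rapidly stronger away from the center of the path, then each agent simply repeats the latest news from outside. She learns all the signals further out, and almost none of those further in. Each agent therefore knows one variable fewer than her inner neighbor. We then arrange, one agent at a time, for a positive vote to have two possible causes: a fresh signal, or the outcome of the calculation so far. The next agent can be sure of the fresh signal exactly when \emph{no} value of the variable she lacks would produce the second cause. Her belief thus evaluates a negated existential quantifier.

Three ingredients have counterparts in~\cite{HJMR2}: a hierarchy of observers who see fewer and fewer variables, auxiliary signals that cancel unwanted evidence, and a pair of thresholds that tests an equality. There they are implemented by adding edges and gadgets. Here they must all be obtained from timing.

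\section{Model}

\begin{itemize}
\item The state of the world $s\in\{-1,+1\}$ has a uniform prior.
\item The $n$ agents are the vertices of an undirected tree. We write $B_i^t$ for the ball of radius $t$ around agent $i$.
\item Agent $i$ has a private signal $x_i\in\{-1,+1\}$. Given $s$, the signals are independent. The probabilities $\CondP{x_i}{s}$ are positive rationals that may depend on $i$, and $x_i=+1$ is strictly likelier when $s=+1$. The tree and these probabilities are common knowledge.
\item The \emph{history} of $i$ at time $t\ge0$ consists of $x_i$ and her neighbors' votes at times before $t$. We identify a history with the set $I$ of signal vectors that produce it.
\item Her vote $\sigma_i(t)$ is the sign of
\[
\Delta(I)=\CondP{I}{s=+1}-\CondP{I}{s=-1}.
\]
Ties go to $+1$, although no tie will matter below. By induction, her history and vote at time $t$ depend only on the signals in $B_i^t$.
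\item An input consists of the tree, the signal probabilities written in binary, an agent, and a possible history $I$ of that agent, written out in full. For $0<\delta\le1/4$, the problem $\Belief_\delta$ is to decide whether $\CondP{s=+1}{I}$ is at least $1-\delta$ or at most $\delta$, given that one of these holds.
\end{itemize}

An algorithm that computes votes also solves $\Belief_\delta$. The cavity algorithm~\cite[Theorem 4.5]{KT} needs only conditional independence of the signals, so it applies to this model. It takes time $2^{O(td)}$, times a polynomial in the input length for exact arithmetic.

\section{Dominant and Weak Signals}

There are two situations in which a Bayesian vote is easy to predict.

Each signal has two possible log-likelihood ratios. Say that a signal \emph{dominates} a ball containing it if, whatever the values of the signals, its log-likelihood ratio is larger in absolute value than the sum of the absolute values of all the others in the ball.

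\begin{lemma}\label{lem:dom}
If $x_v$ dominates $B_i^t$, then $\sigma_i(t)=x_v$.
\end{lemma}
\begin{proof}
We use induction on the distance from $i$ to $v$. If $i\ne v$, let $j$ be the neighbor of $i$ in the direction of $v$. Then $v\in B_j^{t-1}\subseteq B_i^t$, so $\sigma_j(t-1)=x_v$. In all cases, then, the history of $i$ determines $x_v$. Every assignment to the signals in $B_i^t$ that is consistent with this history has a log-likelihood ratio of sign $x_v$. The same holds for their union.
\end{proof}

Next, let $\eps>0$ be a small parameter. A \emph{weak} signal is specified by a distribution $\mu_i$ on $\{-1,+1\}$ and a \emph{score} $\xi_i=\xi_i(x_i)$, which has the sign of $x_i$ and has mean zero under $\mu_i$. Its law is
\[
\CondP{x_i}{s}=\mu_i(x_i)\,(1+s\eps\,\xi_i).
\]
The \emph{size} of the signal is $\max|\xi_i|$. Its log-likelihood ratio is $2\eps\xi_i+O(\eps^2)$. Hence, for small $\eps$, it dominates a ball of weak signals whenever $\min|\xi_i|$ exceeds the total size of the others.

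Let $\mu$ be the product of the $\mu_i$, and let $\Xi$ be the sum of all the scores. For a nonempty event $I$ that depends only on weak signals, expanding the product gives
\begin{equation}\label{eq:first}
\CondP{I}{s}=\mu(I)\bigl(1+s\eps\,\Em[\Xi\mid I]\bigr)+O(\eps^2).
\end{equation}
So for small $\eps$, an agent with history $I$ votes the sign of $\Em[\Xi\mid I]$, provided this is nonzero. Signals outside her ball contribute nothing to this mean.

We will argue as $\eps\to0$ with everything else fixed. The next lemma, proved in Appendix~\ref{app:eps}, shows that a value of $\eps$ with polynomially many digits is small enough.

\begin{lemma}\label{lem:eps}
Suppose that each $\CondP{x_i}{s}$ is an affine function of $\eps$ with positive constant term. Suppose that all coefficients are multiples of $1/D$ and are at most $D$ in absolute value, for an integer $D$. Let $0<\eta<1$ and $\eps_0=\eta/(2(4D^2)^n)$. Then for $0<\eps\le\eps_0$:
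\begin{enumerate}
\item all signal probabilities are positive;
\item the votes, as functions of the signal vector, do not depend on $\eps$;
\item every $\CondP{I}{s}$ is within $\eta$ of its limit as $\eps\to0$.
\end{enumerate}
\end{lemma}

\section{Evaluating Quantifiers on a Tree}

\subsection{Sum Sentences}

Let $m\ge2$ be even, let $k\ge1$, and put $N=mk$. A \emph{sum sentence of shape $(m,k)$} is a statement $\Phi$ of the form
\begin{multline*}
\exists z_{mk}\,\forall z_{(m-1)k}\cdots\exists z_{2k}\,\forall z_{k}\\
\exists\,(z_j)_{k\nmid j}:\quad\sum_{j=1}^N a_jz_j=b .
\end{multline*}
The variables range over $\{0,1\}$, and the $a_j$ and $b$ are nonnegative integers with
\[
b\ge a_N>a_1+\dots+a_{N-1}.
\]
This condition ensures that $2b>\sum_ja_j$, and that every solution of the equation has $z_N=1$.

Quantified subset sum is a known PSPACE-complete problem (see~\cite{Travers}). The version we need follows from the usual encoding of circuits, which we give in Appendix~\ref{app:sum}.

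\begin{lemma}\label{lem:sum}
\textup{(a)} Deciding sum sentences with $k=1$ is PSPACE-hard.

\textup{(b)} There is an integer $C$ with the following property. Given a 3-CNF formula with $L$ clauses and a shape with $mk\ge CL$, one can construct, in time polynomial in $mk$, a sum sentence of that shape which is true if and only if the formula is satisfiable.
\end{lemma}

The rest of this section proves the following.

\begin{proposition}\label{prop:main}
Given a sum sentence $\Phi$ of shape $(m,k)$ and a rational $\delta\in(0,1/4]$, one can construct in polynomial time a tree made of $2k$ paths with a common endpoint, signal probabilities, and a history $H$ of one agent at time $3m+6$, such that $\P{H}\ge\delta^3/60$ and
\begin{align*}
\CondP{s=+1}{H}&\ge1-\delta&&\text{if $\Phi$ is true,}\\
\CondP{s=+1}{H}&\le\delta&&\text{if $\Phi$ is false.}
\end{align*}
\end{proposition}

\subsection{The Network}

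Put $P=m+2$, $\nu=2N+1$ and $\gamma=\delta/3$. For $p\ge0$ let
\[
t_p=m+1+2p,\qquad r_p=p+t_p=m+1+3p .
\]
We call the $2k$ paths \emph{legs}, and their common endpoint the \emph{center}. One leg, the \emph{stem}, has length $r_P+1$. Its agents are named $1,2,\dots$ by their distance from the center, which is agent $0$. A second leg, the \emph{arm}, has length $m+1+P$. All other legs have length $m$.

When $k=1$ the tree is a path. The signals defined below then appear along it in the order
\[
\underbrace{\alpha_P\cdots\alpha_0}_{\text{probes}}\,
\underbrace{y_m\cdots y_1\,x_0\,x_1\cdots x_m}_{\text{coins}}\,
x_{m+1}\cdots x_{r_P+1}.
\]
Agent $p\le P$ will perform one step of the calculation, at time $t_p$. This is when $\alpha_p$ and $x_{r_p}$ reach her from opposite sides.

\paragraph{Coins.}
The $\nu$ agents within distance $m$ of the center hold \emph{coins}. A coin of weight $w$ is a weak signal with uniform $\mu_i$ and score $\pm w$. The coin $x_0$ of the center has weight
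\[
w_0=4\Bigl(2b-\sum_ja_j\Bigr)+1 .
\]
Let $M=w_0+4\sum_ja_j+2$. For each $j\le N$, place two coins at distance $\lceil j/k\rceil$ from the center: $y_j$ of weight $M^j+4a_j$, and $y_j'$ of weight $M^j$. For $j=uk$ put $y_j$ on the arm and $y'_j$ on the stem, so that $y'_{uk}=x_u$. The other coins fill the other legs. Note that
\begin{equation}\label{eq:super}
M^j>w_0+4\sum_ia_i+2\sum_{1\le i<j}M^i .
\end{equation}

The total score of the coins is the odd integer
\[
S=w_0x_0+4\sum_ja_jy_j+\sum_jM^j(y_j+y'_j).
\]
By Eq.~\eqref{eq:super}, $S=-1$ forces $y'=-y$. Reducing modulo $4$ then forces $x_0=-1$. Writing $z_j=(1+y_j)/2$, we get
\begin{equation}\label{eq:sol}
S=-1\iff
\begin{cases}
y'=-y,\quad x_0=-1,\\
\sum_ja_jz_j=b .
\end{cases}
\end{equation}

\paragraph{Probes and offsets.}
For $0\le p\le P$, the signal on the arm at distance $m+1+p$ is the \emph{probe} $\alpha_p$. For $p<P$ it is weak, with $\mu(\alpha_p=+1)=\rho_p$ and score
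\begin{equation}\label{eq:probe}
A_p\left(\frac{\ind(\alpha_p=+1)}{\rho_p}-1\right).
\end{equation}
Here $\rho_0=2^{-\nu-2}$, and $\rho_p=1/2$ for $p\ge1$.

The $3P$ stem signals $x_r$ with $m<r<r_P$ are weak, and are called \emph{offsets}. Let $\kappa=\gamma^2/(3P)$. The score of $x_r$ is $o_r>0$ with $\mu$-probability $1-\kappa$, and is $-o_r(1-\kappa)/\kappa$ otherwise.

To choose $A_p$ and $o_r$, define the thresholds
\[
\theta_1=\frac32,\qquad\theta_p=\frac{2}{1+2^{-\nu-1}}\quad(p\ge2).
\]
Let $c_0=2$, and for $1\le p\le P$ let
\begin{equation}\label{eq:c}
c_p=(1-\theta_p)A_{p-1}-o_{r_p-3}-o_{r_p-2}-o_{r_p-1}.
\end{equation}
For $p=0,\dots,P-1$ in turn, perform the following steps. In each step, $Z$ is the total size of the coins and of the signals fixed in all earlier steps.
\begin{enumerate}
\item Set $A_p=2^{\nu+4}Z$ and $o_{r_p}=A_p+c_p$.
\item Set $o_{r_p+1}=2Z$.
\item Set $o_{r_p+2}=2Z$.
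\end{enumerate}
In step 1 we have $|c_p|\le Z$. Hence both values of every new score exceed the current $Z$ in absolute value. All these numbers are rationals with polynomially many digits.

\paragraph{Strong signals.}
Three signals remain. The probe $\alpha_P$ equals $s$ with probability $1-\gamma^2$. The last stem signal $x_{r_P+1}$ equals $s$ with probability $1-\gamma^3$. Finally,
\begin{align*}
\CondP{x_{r_P}=+1}{s=+1}&=(1-\gamma^2)(1+\eps c_P),\\
\CondP{x_{r_P}=+1}{s=-1}&=\gamma^2(1-\eps c_P).
\end{align*}
We take $\eps=\eps_0$ from Lemma~\ref{lem:eps}, with $\eta=\gamma^5$. By that lemma, we may assume that $\eps$ is arbitrarily small when determining votes.

\subsection{The Intended Calculation}

We first describe the calculation as a sequence of events, without reference to the agents' reasoning. Let $K_1$ consist of $x_1,\dots,x_m$ and, for each $t=0,\dots,m$, the sign of the total score of the coins in $B_0^t$. In particular $K_1$ includes the sign of $S$. For $2\le p\le P$ let
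\[
K_p=(x_{p-1},\dots,x_m),
\]
so that $K_P$ is empty. Define
\begin{align*}
U_0&=\{S\ge-1\},\\
V_p&=U_p\cup\{\alpha_p=+1\}&&(0\le p\le P),\\
\pi_p&=\mu(V_{p-1}\mid K_p)&&(1\le p\le P),\\
U_p&=V_{p-1}\cap\{1/\pi_p>\theta_p\}&&(1\le p\le P).
\end{align*}
In words, $U_p$ says that $V_{p-1}$ occurred, and that this is sufficiently surprising to someone who knows $K_p$. It depends only on the coins and on $\alpha_0,\dots,\alpha_{p-1}$.

\begin{lemma}\label{lem:logic}
\textup{(a)} For $1\le p\le P$, and for all values of the signals,
\[
\left|\frac{\ind(V_{p-1})}{\pi_p}-\theta_p\right|\ge2^{-\nu-3}.
\]
\textup{(b)} If $\Phi$ is true then $U_P$ is empty. If $\Phi$ is false then $\mu(U_P)\ge1/2$.
\end{lemma}
\begin{proof}
Outside $V_{p-1}$, part (a) holds because $\theta_p\ge1$.

Consider $p=1$. If $S>0$ then $\pi_1=1$. Suppose $S<0$. By Eq.~\eqref{eq:sol}, every coin vector with $S=-1$ has $y_N=+1$. This coin is on the arm at distance $m$, so flipping it preserves $K_1$ and makes $S<-1$. Hence $\mu(U_0\mid K_1)\le1/2$, and $\pi_1\le1/2+\rho_0\le17/32$. This proves (a) for $p=1$. It also shows that $U_1=V_0\cap\{S<0\}$, so
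\begin{equation}\label{eq:U1}
\{S=-1\}\subseteq U_1\subseteq\{S=-1\}\cup\{\alpha_0=+1\}.
\end{equation}

Let $E(x_1,\dots,x_m)$ be the statement that $\sum_ja_jz_j=b$ has a solution with $z_{uk}=(1-x_u)/2$ for all $u\le m$. Define statements $g_p$ about $K_p$ by
\[
g_2=\neg E,\qquad g_{p+1}=\neg\,\exists x_{p-1}\;g_p .
\]
Then $\neg g_{p+2}$ is $\exists x_p\forall x_{p-1}\neg g_p$. Since $m$ is even, $g_P$ is the negation of $\Phi$.

For $p\ge2$ let $q_p=\mu(U_{p-1}\mid K_p)$, so that $1/\pi_p=2/(1+q_p)$. We claim that
\begin{equation}\label{eq:q}
\begin{aligned}
q_p&\le2^{-\nu-2}&&\text{if $g_p$ holds,}\\
q_p&\ge2^{-\nu}&&\text{otherwise.}
\end{aligned}
\end{equation}
The function $2/(1+q)$ has slope at most $-1/2$ on $[0,1]$, and equals $\theta_p$ at $q=2^{-\nu-1}$. Thus Eq.~\eqref{eq:q} implies both (a) and
\begin{equation}\label{eq:Up}
U_p=V_{p-1}\cap\{g_p\text{ holds}\}.
\end{equation}

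For $p=2$, Eq.~\eqref{eq:q} follows from Eqs.~\eqref{eq:sol} and~\eqref{eq:U1}. Suppose it holds for some $p<P$. If $g_{p+1}$ holds, then $g_p$ fails for both values of $x_{p-1}$, and $q_{p+1}=0$ by Eq.~\eqref{eq:Up}. Otherwise $U_p$ occurs whenever $x_{p-1}$ takes a suitable value and $\alpha_{p-1}=+1$, so $q_{p+1}\ge1/4$. This proves the claim.

Part (b) follows from Eq.~\eqref{eq:Up} with $p=P$, since $\mu(V_{P-1})\ge1/2$.
\end{proof}

\subsection{The Agents' Votes}

We now show that the agents carry out this calculation. Most of the votes that concern us merely pass on a signal.

\begin{lemma}\label{lem:relay}
The following hold for every signal vector.
\begin{enumerate}
\item[\textup{(a)}] At time $t<m$, each neighbor of the center votes the coin at distance $t+1$ on her own leg.
\item[\textup{(b)}] A stem agent $i\ge1$, at a time $t$ with $t<t_i$ and $t\le t_P$, votes $x_r$, where $r=\min(i+t,\,r_P+1)$.
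\item[\textup{(c)}] For $0\le p\le P$, the neighbor of agent $p$ in the direction of $\alpha_p$ votes $\alpha_p$ at time $t_p-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:dom}, it suffices to check that the named signal dominates the voter's ball.

In (a), and in (b) when $r\le m$, all other signals in the ball are coins strictly closer to the center. So Eq.~\eqref{eq:super} applies.

Consider (b) with $r>m$. If $\alpha_\ell$ lies in $B_i^t$, then $t\ge m+1+\ell+i$. Now $t<t_i$ gives $\ell<i$, and $t\le t_P$ gives $\ell+i\le2P$. Therefore $\ell<P$ and
\[
i+t\ge m+1+\ell+2i>r_\ell .
\]
If $x_r$ is weak, it follows that all other signals in the ball were fixed before it, and it dominates. If $r=r_P$, it is the only strong signal in the ball. If $r=r_P+1$, the only other strong signal in the ball is $x_{r_P}$, and $x_r$ dominates because $\gamma^3<\gamma^2$.

In (c), the ball ends at $\alpha_p$ on the arm and at agent $r_p-2$ on the stem. All its other signals are weak and were fixed before $\alpha_p$.
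\end{proof}

\begin{lemma}\label{lem:test}
Let $0\le p\le P$, and suppose that $x_r=+1$ for all $m<r\le r_p$. Then $\sigma_p(t_p)=+1$ if and only if $V_p$ occurs.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:relay}, at each time $t\le m+1$ the center knows every signal in $B_0^t$. She therefore votes the sign of their total score. For $t\le m$ these are the signs listed in $K_1$. At time $t_0=m+1$ the total is $S+c_0=S+2$ if $\alpha_0=-1$, and is positive if $\alpha_0=+1$. This is the case $p=0$.

Let $p\ge1$, and assume the lemma for $p-1$. Besides her own signal, agent $p$ has seen exactly the following by time $t_p$.
\begin{itemize}
\item The votes of agent $p+1$. By Lemma~\ref{lem:relay}(b), these are $x_{p+1},\dots,x_{r_p}$.
\item The votes of agent $p-1$ before time $t_{p-1}$. If $p=1$, these are the signs in $K_1$. If $p\ge2$, they are $x_{p-1},\dots,x_{r_{p-1}-1}$.
\item The vote of agent $p-1$ at time $t_{p-1}$.
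\item The vote of agent $p-1$ at time $t_{p-1}+1=t_p-1$. By Lemma~\ref{lem:relay}(c), this is $\alpha_p$.
\end{itemize}
Since $p-1\le m+1$, she knows that $x_r=+1$ for all $m<r\le r_p$. The induction hypothesis thus applies to every signal vector she considers possible. Her history $I$ is therefore the event that these signals equal $+1$ and that $K_p$, $\ind(V_{p-1})$ and $\alpha_p$ take their observed values.

Suppose first that $p<P$. If $\alpha_p=+1$, the positive scores of $\alpha_p$ and $x_{r_p}$ outweigh the rest of her ball, and she votes $+1$.

Now let $\alpha_p=-1$, so that these two scores add up to $c_p$. Under $\mu$, the event $\{\alpha_{p-1}=+1\}$ is independent of $K_p$ and is contained in $V_{p-1}$. Hence
\[
\mu(\alpha_{p-1}=+1\mid I)=\rho_{p-1}\,\ind(V_{p-1})/\pi_p .
\]
By Eq.~\eqref{eq:probe}, the conditional mean score of $\alpha_{p-1}$ is $A_{p-1}(\ind(V_{p-1})/\pi_p-1)$. The three offsets before $r_p$ contribute $o_{r_p-3}+o_{r_p-2}+o_{r_p-1}$. The remaining signals in her ball were fixed before $\alpha_{p-1}$, and have total size $2^{-\nu-4}A_{p-1}$. Adding these terms and using Eq.~\eqref{eq:c}, we obtain
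\begin{equation}\label{eq:mean}
\Em[\Xi\mid I]=A_{p-1}\left(\frac{\ind(V_{p-1})}{\pi_p}-\theta_p+e\right),
\end{equation}
where $|e|\le2^{-\nu-4}$. By Lemma~\ref{lem:logic}(a), this is positive on $U_p$ and negative elsewhere. Eq.~\eqref{eq:first} gives the claimed vote.

Finally let $p=P$. The likelihood of $I$ is the product of a factor from $(\alpha_P,x_{r_P})$ and the likelihood of an event on weak signals. If $\alpha_P=+1$, the likelihood ratio tends to $(1-\gamma^2)^2/\gamma^4>1$, and she votes $+1$. If $\alpha_P=-1$, the first factor is
\[
\gamma^2(1-\gamma^2)(1+s\eps c_P).
\]
The pair then acts in Eq.~\eqref{eq:first} exactly as a known score $c_P$. Her vote is again the sign of the right side of Eq.~\eqref{eq:mean}.
\end{proof}

\subsection{The Observer}

The last step turns the outcome of the calculation into a large difference in beliefs.

\begin{proof}[Proof of Proposition~\ref{prop:main}]
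Consider agent $P+1$ at time $t_P+1=3m+6$. Let $H$ be the history in which her signal and all the votes she has seen are $+1$, except that the last two votes of agent $P+2$ are $-1$.

Let $O$ be the event that all offsets equal $+1$, so that $\mu(O)\ge1-\gamma^2$. Let
\[
G=\{x_{r_P}=+1,\ x_{r_P+1}=-1\}.
\]
Lemma~\ref{lem:relay}(b) determines every vote she sees except $\sigma_P(t_P)$, which is given on $G\cap O$ by Lemma~\ref{lem:test}. Hence
\[
G\cap O\cap V_P\subseteq H\subseteq G\cap(V_P\cup O^c).
\]
The events $G$, $O$ and $V_P$ involve disjoint sets of signals, so they are independent given $s$.

Let $h_\pm$ be the limit of $\CondP{H}{s=\pm1}$ as $\eps\to0$. In this limit the weak signals have law $\mu$ in both states. Since $V_P$ contains $\{\alpha_P=+1\}$,
\[
(1-\gamma^2)^3\gamma^3\le h_+\le\gamma^3 .
\]
If $\Phi$ is true, then $V_P=\{\alpha_P=+1\}$ by Lemma~\ref{lem:logic}(b), and $h_-\le2\gamma^4$. If $\Phi$ is false, the same lemma gives
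\[
h_-\ge\tfrac12\gamma^2(1-\gamma^3)(1-\gamma^2).
\]

The actual probabilities are within $\gamma^5$ of these limits, and $\gamma\le1/12$. So $\CondP{H}{s=+1}$ lies between $0.97\gamma^3$ and $1.01\gamma^3$. Likewise $\CondP{H}{s=-1}$ is at most $2.1\gamma^4$ if $\Phi$ is true, and at least $0.49\gamma^2$ if $\Phi$ is false. The posterior probability of $s=-1$ in the first case, and of $s=+1$ in the second, is therefore below $3\gamma=\delta$. Finally, $\P{H}\ge0.48\gamma^3\ge\delta^3/60$.
\end{proof}

\section{Hardness of learning on trees}

\subsection{Paths}

\begin{theorem}\label{thm:path}
Computing a Bayesian agent's vote on a path is PSPACE-complete. For every rational $\delta\in(0,1/4]$, the problem $\Belief_\delta$ is PSPACE-hard on paths, even for histories of probability at least $\delta^3/60$. The same holds for $\delta=2^{-n}$.
\end{theorem}
\begin{proof}
For hardness, combine Lemma~\ref{lem:sum}(a) with Proposition~\ref{prop:main}. When $k=1$ the tree is a path with $n=6m+12$ agents. This number does not depend on $\delta$, so we may take $\delta=2^{-n}$.

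Membership is routine. To compute $\sigma_i(t)$ on a given signal vector, run through all signal vectors. For each, test by recursive calls whether it gives $i$ the same history, and if so add its contribution to $\Delta(I)$. The recursion has depth $t$, and each level needs polynomial space. At the top level, compare with the history in the input.
\end{proof}

Because the hard history is not rare, the difficulty shows up in payoffs. Give an agent utility one for a correct vote and zero otherwise.

\begin{corollary}
Suppose that a randomized polynomial-time rule, given the history of an agent among Bayesian agents on a path, always achieves expected utility within $10^{-5}$ of the Bayesian vote. Then $\mathrm{PSPACE}=\mathrm{BPP}$.
\end{corollary}
\begin{proof}
Take $\delta=1/4$. The Bayesian vote is optimal on every history, and departing from it on $H$ costs at least $1/2$ in conditional expected utility. A rule that did so with probability above $1/3$ would lose at least $\P{H}/6>10^{-5}$. The rule therefore decides $\Phi$ with error probability at most $1/3$.
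\end{proof}

\subsection{Optimality of the cavity algorithm}

The Exponential Time Hypothesis (ETH) states that, for some $c>0$, 3-SAT on $v$ variables cannot be decided in time $O(2^{cv})$. Impagliazzo, Paturi and Zane~\cite{IPZ} showed that it implies the same for clauses: for some $c'>0$, 3-SAT with $L$ clauses cannot be decided in time $O(2^{c'L})$.

\begin{theorem}\label{thm:eth}
Assume ETH. There is a constant $c>0$ such that no algorithm solves $\Belief_{1/4}$, at time $t$ on trees of maximum degree at most $d$, in time $2^{ctd}$ times a polynomial in the input length. This remains true, with the same $c$, if $d$ is any fixed integer $d\ge2$, or if $t$ is fixed at $12$.
\end{theorem}
\begin{proof}
Given a 3-CNF formula with $L$ clauses, choose $d\ge2$ and an even $m$ such that $k=\lfloor d/2\rfloor$ satisfies
\[
CL\le mk\le2CL .
\]
For large $L$ this is possible with any fixed $d$, and also with $m=2$. Lemma~\ref{lem:sum}(b) and Proposition~\ref{prop:main} give an equivalent instance of $\Belief_{1/4}$, of length polynomial in $L$. It has maximum degree $2k\le d$, and $t=3m+6\le6m$. Since $d\le3k$, we have $td\le36CL$. An algorithm as in the statement with $c<c'/(36C)$ would contradict ETH.
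\end{proof}

The proof allows any division of the product $td$ between its two factors. On our paths $n=2t$, so under ETH even the brute-force bound $2^{O(n)}$ of~\cite{KT} cannot be improved to $2^{o(n)}$ there.

\subsection{Identical signals}

Most of our agents have exponentially weak signals, and the formula is stored in their exact strengths. On general networks a fixed finite family of signal distributions is enough for PSPACE-hardness~\cite[Theorem 7]{HJMR2}. We do not know whether this is so on trees. In particular, the complexity of a path with identically distributed signals remains open. Theorems~\ref{thm:path} and~\ref{thm:eth} show that, under the usual complexity assumptions, a substantially faster algorithm for that case would have to exploit the signals as well as the graph.

\appendix

\section{Choosing $\eps$: Proof of Lemma~\ref{lem:eps}}
\label{app:eps}

Let $I$ be any set of signal vectors. Both $\CondP{I}{s}$ and $\Delta(I)$ are polynomials in $\eps$. Their coefficients are multiples of $D^{-n}$, and the absolute values of these coefficients sum to at most $2(4D)^n$.

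Fix $j\ge0$. For $0<\eps\le\eps_0$, the terms of degree above $j$ contribute at most
\[
2(4D)^n\eps^{j+1}\le\eta D^{-n}\eps^j
\]
in absolute value. Taking $j=0$ gives the third statement.

Taking $j$ to be the degree of the lowest nonzero term shows that each of these polynomials has a constant sign on $(0,\eps_0]$. This gives the first statement. The second follows by induction on time: if earlier votes do not depend on $\eps$, then neither do the sets $I$ that represent current histories, nor the signs of $\Delta(I)$.\qed

\section{Sum sentences: Proof of Lemma~\ref{lem:sum}}
\label{app:sum}

Take a circuit of NAND gates. Introduce a $0/1$ variable for each input, and two variables $g,g'$ for each gate. For a gate whose incoming wires carry the variables $f_1,f_2$, impose
\[
f_1+f_2+2g+g'=3 .
\]
A suitable $g'$ exists if and only if $g=\mathrm{NAND}(f_1,f_2)$. Also impose $g=1$ for the output gate.

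Every left side lies between $0$ and $5$. So multiplying the $i$th equation by $6^i$ and adding gives a single equivalent equation with nonnegative integer coefficients. An input is accepted exactly when it extends to a solution.

Now add a variable $z_N$ whose coefficient $a_N$ is one more than the sum of the others, and add $a_N$ to the right side. This forces $z_N=1$, leaves the other variables' solutions unchanged, and gives the required inequalities for $b$ and $a_N$. In a sum sentence $z_N$ is existentially quantified.

For (a), start from a quantified Boolean formula in prenex form; deciding these is PSPACE-complete~\cite{SM}. Apply the above to its quantifier-free part. Assign its variables, in order, to places in the alternating prefix that carry the matching quantifiers. Assign the gate variables to existential places further inside. Give all unused places coefficient zero.

For (b), a 3-CNF formula with $L$ clauses has a circuit with $O(L)$ inputs and gates. In any shape, at least half of the $mk$ variables are existential. Use these, and give the others coefficient zero.\qed

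\end{document}
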